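\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, textwidth={14cm}]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ev}{\bullet}
\newcommand{\env}{\varepsilon}
\newcommand{\out}{\mathbb{P}}
\newcommand{\UFS}{\mathrm{UFS}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\emp}{\varnothing}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When is a random machine a Bayesian agent?\\ Persistent specification under a memory bound}
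\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a stochastic system can be given a goal and beliefs that both determine its behaviour and update by Bayes' rule. In the formalisation of the intentional stance by McGregor, timorl and Virgo, every deterministic system has such a description. A random system can be uniquely optimal only under a constraint such as bounded memory, and in their example of this the beliefs fail to update consistently.

We call a policy \emph{persistently specifiable} if there is one teleo-environment for which, after every history and the corresponding Bayesian update, it is the unique optimum among unifilar machines with a given number of states. We show that no random finite-state policy achieves this in a finite-horizon, discounted or finite-state environment. In general environments many do, including the absent-minded driver's coin, which had been stated to have no consistently updating interpretation.

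Our main theorem is an exact criterion for recurrent policies that use all their states. Such a policy is persistently specifiable if and only if starting it in a wrong state cannot be statistically concealed by mixing in runs that jump to wrong states later. The theorem holds for all such policies if the rivals at each time are all machines of the same size. It holds for those of full support if the rivals must also share the observed history. Under both conventions the property is a real restriction, already with three states, and it is undecidable, even for rational output probabilities on one fixed transition graph.
\end{abstract}

\noindent{\bf Keywords:} intentional stance, as-if agency, bounded rationality, Bayesian filtering, unifilar machines, undecidability

\section{Introduction}

McGregor, timorl and Virgo \cite{MTV1,MTV2} have given a mathematical form to Dennett's intentional stance \cite{Dennett}. They describe the behaviour of a system by a transducer, called a \emph{policy}. To attribute beliefs and a goal to the system is to choose a second transducer, a \emph{teleo-environment}, which supplies sensor values and may signal success. The attribution is permissible if the policy maximises the probability of succeeding at least once.

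Permissibility alone says nothing, because all policies are optimal when success is impossible. Two further properties give an attribution content. It \emph{specifies} the policy if the policy is the only optimum, so that the behaviour can be predicted from the beliefs and the goal. It \emph{filters} if it stays permissible when it is updated by Bayes' rule as the system runs.

Deterministic policies have attributions with both properties. A random policy is never the only optimum among all policies, but it can be the only optimum among those with bounded memory. The example in \cite[Section 6.5]{MTV2} is the absent-minded driver, whose best memoryless policy is a fair coin. That attribution does not filter: once the first exit is behind her, the updated beliefs tell her to turn with certainty. It is asserted in \cite[Section 3.5]{MTV1} that her policy has no filtering attribution at all. This suggests that randomness, specification and Bayesian updating are incompatible. If they were, the framework would have no predictive and temporally consistent description of any noisy system.

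We study this question for the memory-bounded classes of \cite{MTV2}, the classes $\UFS_n$ of unifilar machines with $n$ states. An environment \emph{persistently specifies} a policy if, after every history, the updated environment specifies the updated policy. There are two natural choices for the rivals after a history. In the \emph{evolved reading}, which is the one used in \cite{MTV2}, they are the machines that have been through that history. In the more demanding \emph{fixed reading} they are all of $\UFS_n$. Our results are as follows.

First, the incompatibility is a theorem for the usual models of sequential decision making. No random policy in $\UFS_n$ is persistently specified by an environment in which its time of first success has an exponential tail (Theorem~\ref{thm.nogo}). This covers finite horizons, discounting and finitely many hidden states. Without the tail condition the incompatibility is false: an environment with a single counter persistently specifies the driver's coin (Example~\ref{ex.driver}).

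Second, we characterise the persistently specifiable policies among the recurrent ones with exactly $n$ states, assuming full support in the evolved reading (Theorem~\ref{thm.main}). The criterion mentions neither goals nor beliefs. Take a population of copies of the machine, some of which start in a wrong state, while the others may jump to a wrong state at some later time. The machine is persistently specifiable exactly when the second group cannot hide the first from an observer who chooses the inputs. In the fixed reading, recurrence and the use of all $n$ states are necessary for any policy that never becomes deterministic, so there the characterisation covers all such policies.

Third, the criterion divides random machines in a nontrivial way. Recurrent machines with one or two states all satisfy it. On one three-state graph, it holds on an open set of output probabilities and fails on another (Example~\ref{ex.three}). No algorithm can find the dividing line in general: persistent specifiability is undecidable in both readings, for full-support machines with rational probabilities on a fixed graph of $289$ states (Theorem~\ref{thm.undecidable}).

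\section{Relation to previous work}

\subsection{As-if agency}

The definitions of transducers, teleo-environments, filtering and specification are from \cite{MTV1,MTV2}, the closest earlier work. Those papers treat filtering as a property of a class of policies, which must hold for all environments, and show that memory-bounded classes can lack it. We fix a policy and ask whether \emph{some} environment works. The demand that attributed beliefs update consistently goes back to \cite{VBM}, where beliefs are attached to internal states. Orseau et al.\ \cite{Orseau} infer agency from behaviour, given prior classes of agents and devices. Our distinction depends only on the memory bound. Conditions on dynamics and objectives that produce a Bellman recursion are studied in \cite{Rosas}.

\subsection{Imperfect recall}

The driver and her time inconsistency are due to Piccione and Rubinstein \cite{PR}. The standard response \cite{PR,AHP}, applied to finite automata by Wilson \cite{Wilson}, conditions beliefs only on the memory state and allows only the present choice to be reconsidered. Optimal plans pass that test. Persistent specification conditions on the entire history, allows the entire machine to be replaced, and requires every replacement to be strictly worse.

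\subsection{Sources of the techniques}

Dualities between incentives and undetectable or dominating deviations appear in contract theory \cite{Rahman} and in the rationalisation of dynamic choices \cite{dOL}. Our separation argument in Section~\ref{sec.duality} is of this kind, and resembles the no-free-lunch argument of \cite{Kreps}. It is the easy step. It yields only a measurable payoff on infinite plays, which beats only finitely many rivals at each time. The work lies in replacing that payoff by a success signal given at a finite time, and in beating all other machines.

Tests that the true process passes almost surely are familiar from expert testing \cite{DF}, and the return of a random walk serves as a target for randomising players in \cite{Alon}. Lemma~\ref{lem.typical} is a form of the uniqueness of minimal unifilar presentations \cite{TC}. The passage from probabilistic automata to bounded matrix products in Lemma~\ref{lem.matrices} follows Blondel and Tsitsiklis \cite{BT}.

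\section{Transducers and teleo-environments}

\subsection{Policies}

Fix nonempty finite sets $S$ of sensor values and $A$ of actions. A \emph{history} is an element of $H=(S\times A)^*$, and a \emph{play} is an element of $\Omega=(S\times A)^{\mathbb N}$. We write $\emp$ for the empty history and $hg$ for concatenation.

A \emph{policy} $\sigma$ is a transducer from $S$ to $A$. It consists, coinductively, of a distribution $\out_\sigma$ on $A$ and a policy $\sigma\ev(s,a)$ for each $s\in S$ and $a\in\supp\,\out_\sigma$. The \emph{weight} $\sigma(h)$ is the probability that $\sigma$ produces the actions of $h$ when fed the sensor values of $h$. If $\sigma(h)>0$, then $h$ is \emph{valid} for $\sigma$ and the \emph{evolution} $\sigma\ev h$ is defined. Terms that contain an undefined evolution will always have weight zero, and are read as zero.

A policy is determined by its weights, and a \emph{mixture} of policies is formed by averaging weights. A policy has \emph{full support} if all histories are valid. It is \emph{deterministic} if the output distributions of all its evolutions are point masses. For valid $g$, the \emph{splice} $\sigma\curlyvee_g\sigma'$ follows $\sigma$, except that after $g$ it continues as $\sigma'$. For a set $T$ of policies, $T\ev h$ is the set of all defined evolutions $\sigma\ev h$ with $\sigma\in T$.

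A \emph{machine} $M$ with $n$ states has an output distribution $\varphi_x$ on $A$ for each state $x$, and a next state $\delta(x,s,a)$. Started in $x$, it gives a policy $M_x$. These policies form the class $\UFS_n$. Each of them has at most $n$ distinct evolutions, counting itself.

A \emph{sensor law} $\nu$ is a transducer from $A$ to $S$. Its weights $\nu(h)$ and evolutions $\nu\ev h$ are defined in the same way. Outputs are simultaneous, so $\nu(h(s,a))$ does not depend on $a$. We write $\mu^\nu_\sigma$ for the measure on $\Omega$ under which a play begins with $h$ with probability $\nu(h)\sigma(h)$. We write $\mu^\nu_\sigma(f)$ for the mean of $f$, and omit $\nu$ when the sensor values are independent and uniform.

\subsection{Schedules}

A \emph{teleo-environment} $\env$ is a transducer from $A$ to $S\times\{\bot,\top\}$. The policy sees only the first component. We write $\Succ(\sigma,\env)$ for the probability that the success signal $\top$ ever occurs. Let $F(h)$ be the probability that $\env$, fed the actions of $h$, produces the sensor values of $h$, all accompanied by $\bot$. When $F(h)>0$, we write $\env\ev h$ for $\env$ conditioned on this event. This is the \emph{value-laden filtering} of \cite{MTV2}.

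It is easier to build environments out of unnormalised pieces.

\begin{definition}[Schedule]
A \emph{schedule with budget $b$} is a function $r\colon H\to[0,\infty)$ for which there is $B\colon H\to[0,\infty)$ with $B(\emp)\le b$ and
\begin{equation}\label{eq.budget}
B(h)\ \ge\ r(h)+\sum_{s}\max_a B(h(s,a))\qquad\text{for all }h.
\end{equation}
The \emph{value} of a policy $\sigma$ after $h$ is $W^r_h(\sigma)=\sum_{g\in H}\sigma(g)\,r(hg)$. We drop the subscript when $h=\emp$, and the superscript when $r$ is clear.
\end{definition}

We think of $r(h)$ as a payment made on reaching $h$. Values satisfy
\begin{align}
W_h(\sigma)&=r(h)+\sum_{s,a}\out_\sigma(a)\,W_{h(s,a)}(\sigma\ev(s,a)),\label{eq.recursion}\\
W(\sigma\curlyvee_g\sigma')-W(\sigma)&=\sigma(g)\bigl(W_g(\sigma')-W_g(\sigma\ev g)\bigr).\label{eq.splice}
\end{align}
Induction on truncations of the defining sum gives $W_h(\sigma)\le B(h)$.

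\begin{lemma}[Schedules are environments]\label{lem.realise}
Every teleo-environment $\env$ has a schedule $r(h)=F(h)\,\out_{\env\ev h}(S\times\{\top\})$ with budget $1$, for which
\[
W_h(\sigma)=F(h)\,\Succ(\sigma,\env\ev h).
\]
Conversely, some positive multiple of any schedule arises in this way from an environment with $F(h)>0$ for all $h$.
\begin{proof}
For the first claim take $B=F$, and split the event of success according to the history that precedes the first $\top$.

For the converse, scale so that $B(\emp)<1$. Put $F(\emp)=1$. Given $F(h)>B(h)$, inequality \eqref{eq.budget} lets us choose numbers $F(h(s,a))$, independent of $a$ and larger than $\max_{a'}B(h(s,a'))$, whose sum over $s$ is $F(h)-r(h)$. After $h$ and no success, let the environment emit $(s,\bot)$ with probability $F(h(s,a))/F(h)$ and $(s,\top)$ with probability $r(h)/(|S|F(h))$. After a success, let it emit uniform sensor values and $\bot$ forever.
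\end{proof}
\end{lemma}

Write $g\cdot r$ for the function that takes the value $r(k)$ at $gk$ and vanishes on histories not extending $g$.

\begin{lemma}[Building schedules]\label{lem.build}\leavevmode
\begin{enumerate}
\item[(i)] If $\nu$ is a sensor law and $Z\subseteq H$ is prefix-free, then $\nu\one_Z$ is a schedule with budget $1$. Its value for $\sigma$ is the $\mu^\nu_\sigma$-probability of reaching $Z$.
\item[(ii)] A countable nonnegative combination of schedules is a schedule, with the same combination of the budgets, whenever the latter is finite.
\item[(iii)] If $r$ has budget $b$ and each $u_g$ has budget $b'$, then $\sum_g r(g)\,g\cdot u_g$ has budget $bb'$.
\end{enumerate}
\begin{proof}
For (i), take $B(h)=\nu(h)$ if no proper prefix of $h$ lies in $Z$, and $B(h)=0$ otherwise. For (ii), combine the functions $B$. For (iii), let $B$ and $B_g$ belong to $r$ and $u_g$. Then $h\mapsto b'B(h)+\sum_{h=gk,\,k\ne\emp}r(g)B_g(k)$ satisfies \eqref{eq.budget} for the new schedule.
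\end{proof}
\end{lemma}

\begin{definition}[Test]
A \emph{test for} a policy $p$ is a schedule $u$ with budget $1$ and $W^u(p)=1$.
\end{definition}

No policy has value above $1$ in a test. So \eqref{eq.splice} gives
\begin{equation}\label{eq.test}
W^u_g(\sigma)\le W^u_g(p\ev g)\qquad\text{for all $\sigma$ and all $g$ valid for $p$.}
\end{equation}
In other words, a test for $p$ never gives $p$ a reason to change course.

\section{Filtering and specification together}

\subsection{Persistent specification}

Let $T$ be a class closed under evolution, such as $\UFS_n$. The class $T_h$ of rivals after $h$ is $T\ev h$ in the \emph{evolved reading}, and $T$ in the \emph{fixed reading}.

\begin{definition}[Persistent specification]
A teleo-environment $\env$ \emph{persistently specifies} $\pi$ \emph{in} $T$ if $\pi\in T$ and, for every $h$ valid for $\pi$, the environment $\env\ev h$ is defined and $\pi\ev h$ is the unique maximiser of $\Succ(\cdot,\env\ev h)$ in $T_h$.
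\end{definition}

Since $T\ev h\subseteq T$, the property in the fixed reading implies the property in the evolved reading. By Lemma~\ref{lem.realise}, $\pi$ is persistently specifiable in $T$ exactly when some schedule satisfies
\begin{equation}\label{eq.persistent}
W_h(\sigma)<W_h(\pi\ev h)\qquad\text{for all valid $h$ and all }\sigma\in T_h\setminus\{\pi\ev h\}.
\end{equation}

\begin{remark}
Condition the environment built in Lemma~\ref{lem.realise} on $h$ alone, without assuming the absence of success. The result is a mixture of $\env\ev h$, with positive weight, and an environment that never succeeds. It ranks policies as $\env\ev h$ does. So a persistently specifiable policy also has a persistent specification that updates by ordinary, sensorimotor-only, Bayesian filtering.
\end{remark}

\begin{example}[A consistent driver]\label{ex.driver}
Let $|S|=1$ and $A=\{-1,+1\}$, so that $\UFS_1$ is the class of coins. Let $X_t$ be the sum of the first $t$ actions. The environment signals success with probability $\frac12$ whenever $X_t=0$, and otherwise does not. Every history has $F(h)>0$.

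After any history, the fair coin returns to $0$ infinitely often almost surely, so it succeeds with probability $1$. Any other coin returns only finitely often, so it fails with positive probability. The fair coin is therefore persistently specified in $\UFS_1$, in both readings.
\end{example}

\subsection{Exponential tails exclude randomness}

The driver in this example may wait very long for her success. Something of the kind is unavoidable.

\begin{theorem}[No persistent randomness with exponential tails]\label{thm.nogo}
Let $\pi\in\UFS_n$ be nondeterministic. Suppose that the schedule of $\env$ satisfies
\begin{equation}\label{eq.tail}
\sum_h\lambda^{|h|}\pi(h)r(h)<\infty\qquad\text{for some }\lambda>1.
\end{equation}
Then $\env$ does not persistently specify $\pi$ in $\UFS_n$, in either reading.
\begin{proof}
Suppose that it does, in the evolved reading. A machine for $\pi$ has a reachable state $x$ in which two actions $a\ne b$ have positive probability. Let $\pi^z$ be obtained by moving probability $z$ from $b$ to $a$ in state $x$. For small real $z$ it has the same valid histories as $\pi$, and $\pi^z\ev h\in\UFS_n\ev h$ for each of them.

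For valid $h$ put $w_h(z)=W_h(\pi^z\ev h)$. The weights $(\pi^z\ev h)(g)$ are polynomials in $z$. On a small complex disc, independent of $h$ and $g$, their moduli are at most $\lambda^{|g|}(\pi\ev h)(g)$. By \eqref{eq.tail}, $w_h$ is analytic on that disc. Optimality gives $w_h'(0)=0$ for every valid $h$.

Differentiate \eqref{eq.recursion} at a valid history $h$ that leaves the machine in $x$. This gives
\[
\sum_s w_{h(s,a)}(0)=\sum_s w_{h(s,b)}(0).
\]
Hence the numbers $w_h(0)$ also satisfy the recursion \eqref{eq.recursion} with the output probabilities of $\pi^z$. Iterating it,
\[
w_\emp(0)=\sum_{|h|<t}\pi^z(h)r(h)+\sum_{|h|=t}\pi^z(h)w_h(0).
\]
The last sum is at most $\lambda^t\sum_{|g|\ge t}\pi(g)r(g)$, which tends to $0$. So $W(\pi^z)=W(\pi)$ for all small real $z$, contradicting uniqueness.
\end{proof}
\end{theorem}

Condition \eqref{eq.tail} says that the probability of first succeeding at time $t$ decays exponentially. It holds if the horizon is finite. It holds under discounting, that is, if each step has a fixed positive chance of ending all possibility of success. It also holds if the environment has finitely many hidden states, since the coupled system is then a finite Markov chain.

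\begin{remark}[The tail condition is sharp]
For the fair coin, $\lambda^t$ cannot be replaced by any $\psi(t)\ge1$ with $\log\psi(t)=o(t)$. Let the environment secretly choose a sign and an integer $j\ge1$, each choice having positive probability. It signals success at the first $t\ge j$ with $\pm X_t\le t/j$. After any history the fair coin passes every unfinished test almost surely. A biased coin fails with positive probability when the sign is that of its drift and $j$ is large. Each test has an exponential tail under the fair coin. If the probabilities of the choices decrease fast enough, then $\sum_h\psi(|h|)\pi(h)r(h)<\infty$.
\end{remark}

\section{Specifiability}

\subsection{Slips and false starts}

\begin{definition}[Recurrent policy]
The \emph{states} of a policy are its evolutions. A policy is \emph{recurrent} if it has finitely many states and each is an evolution of every other.
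\end{definition}

These are the policies of strongly connected machines. The next proposition shows that in the fixed reading little is lost by restricting to them.

\begin{proposition}[All memory must be used]\label{prop.recurrent}
Suppose that no evolution of $\pi$ is deterministic, and that $\pi$ is persistently specifiable in $\UFS_n$ in the fixed reading. Then $\pi$ is recurrent and has exactly $n$ states.
\begin{proof}
Let $C$ be a minimal nonempty set of states closed under evolution. Some $p\in C$ has an output distribution that is not a point mass. Perturbing only its first output, in two opposite directions, writes $p$ as the average of two other policies in $\UFS_{|C|+1}$. In any environment one of them does at least as well as $p$. So $|C|=n$, and $C$ contains all the states.
\end{proof}
\end{proposition}

For the rest of this section $\pi$ is recurrent, $Q$ is its set of states, and $n=|Q|$. The set $Q$ is itself a class closed under evolution, so $Q_h$ is defined in either reading. Let $1/\kappa$ be the smallest positive number among the $\out_q(a)$ with $q\in Q$.

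\begin{definition}[Positions and slips]
A \emph{position} is a pair $(p,R)=(\pi\ev h,Q_h)$ with $h$ valid. For $g$ valid for $p$, put $R_g=Q$ in the fixed reading and $R_g=R\ev g$ in the evolved reading. Then $(p,R)\ev g=(p\ev g,R_g)$ is again a position.

A \emph{slip} at $(p,R)$ is a pair $(g,q)$ with $g$ valid for $p$ and $q\in R_g$. We use the same word for its policy $p\curlyvee_g q$. A \emph{false start} is a slip with $g=\emp$ and $q\ne p$.
\end{definition}

There are finitely many positions. In the fixed reading they correspond to the states.

\begin{definition}[Detectability]
False starts are \emph{detectable} at $(p,R)$ if there are a sensor law $\nu$ and $c>0$ with the following property. Whenever $\sigma$ is a finite mixture of slips that gives total weight $\lambda$ to false starts,
\[
\|\mu^\nu_\sigma-\mu^\nu_p\|\ \ge\ c\lambda,
\]
where $\|\cdot\|$ is the total variation norm.
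\end{definition}

\begin{theorem}[Characterisation of persistent specifiability]\label{thm.main}
Let $\pi$ be recurrent, with a set $Q$ of $n$ states. Take the fixed reading, or take the evolved reading and assume that $\pi$ has full support. The following are equivalent.
\begin{enumerate}
\item[(a)] $\pi$ is persistently specifiable in $\UFS_n$.
\item[(b)] $\pi$ is persistently specifiable in $Q$.
\item[(c)] False starts are detectable at every position.
\item[(d)] At every position $(p,R)$ there are a sensor law $\nu$ and a bounded Borel function $f$ on $\Omega$ such that $\mu^\nu_\sigma(f)\le\mu^\nu_p(f)$ for all slips $\sigma$, with strict inequality for false starts.
\end{enumerate}
\end{theorem}

Clearly (a) implies (b). We prove (b)$\Rightarrow$(c)$\Rightarrow$(d) in Section~\ref{sec.duality}, (d)$\Rightarrow$(b) in Section~\ref{sec.own}, and (b)$\Rightarrow$(a) in Section~\ref{sec.rivals}. Only the last step uses the support assumption.

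\subsection{Specifiable are detectable}\label{sec.duality}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
Let $\env$ persistently specify $\pi$ in $Q$. At the position $(p,R)=(\pi\ev h,Q_h)$ consider $\env'=\env\ev h$. By \eqref{eq.splice}, no slip does better than $p$ in $\env'$. The finitely many false starts do worse by at least some $c>0$. A mixture $\sigma$ as in the definition therefore has $\Succ(p,\env')-\Succ(\sigma,\env')\ge c\lambda$.

Let $\nu$ be the sensor law obtained from $\env'$ by summing out the success signals. Given the first $t$ sensor values and actions, the probability of a success in those steps is a number $f_t\in[0,1]$ that does not depend on the policy. So $\Succ(\sigma,\env')=\lim_t\mu^\nu_\sigma(f_t)$, and likewise for $p$. The difference is at most $\|\mu^\nu_\sigma-\mu^\nu_p\|$.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(d)]
If there are no false starts, take $f=0$. Otherwise choose a probability measure $m$ that dominates the countably many measures $\mu^\nu_\sigma$ with $\sigma$ a slip. These include $\mu^\nu_p$. Let $\mathcal D\subseteq L^1(m)$ consist of the finite sums $\sum_i\lambda_i(\mu^\nu_{\sigma_i}-\mu^\nu_p)$ over slips, with $\lambda_i\ge0$ and total coefficient $1$ on false starts.

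Dividing by $\sum_i\lambda_i$ and applying (c), we see that each element of the convex set $\mathcal D$ has norm at least $c$. By the Hahn--Banach theorem there is a bounded Borel $f$ whose integral against every element of $\mathcal D$ is at most $-c$. This gives the strict inequalities. For any other slip $\sigma$, the set $\mathcal D$ is closed under adding arbitrary positive multiples of $\mu^\nu_\sigma-\mu^\nu_p$. This gives the weak inequalities.
\end{proof}

\subsection{Detectable beat their own states}\label{sec.own}

The payoff $f$ in (d) may depend on the whole infinite play, whereas success must be signalled at a finite time. We would like to pay as soon as $f$ is nearly determined. But a rival may be kept in check by an event that is rare for the true state and likely for the rival. The following lemma replaces such an event by a test. It is important that one test serves for all rivals.

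\begin{lemma}[Rare events give tests]\label{lem.rare}
For every $\eta>0$ there is $\eta'>0$ with the following property. If $p\in Q$, and $\mu^\nu_p(D)<\eta'$ for a sensor law $\nu$ and a Borel set $D$, then there is a test $u$ for $p$ with
\[
W^u(q)\le1-\mu^\nu_q(D)+\eta\qquad\text{for all }q\in Q.
\]
\begin{proof}
For $p\in Q$ and $J\subseteq Q$, a \emph{$\gamma$-witness} for $(p,J)$ is a pair $(\nu,D)$ with $\mu^\nu_p(D)<\gamma$ and $\mu^\nu_q(D)>1-\gamma$ for all $q\in J$. Call $(p,J)$ \emph{separable} if it has a $\gamma$-witness for every $\gamma>0$. There are finitely many pairs, so there is $\gamma_0\in(0,1)$ such that every pair with a $\gamma_0$-witness is separable.

A \emph{round} for $(p,\nu)$ consists of a finite prefix-free set $Z$ of nonempty histories, reached with $\mu^\nu_p$-probability at most $\frac12$, and a separable pair $(p\ev g,J(g))$ for each $g\in Z$ valid for $p$. A state $q$ \emph{survives} the round if the play reaches some $g\in Z$ that is invalid for $p$ or has $q\ev g\in J(g)$.

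\emph{Claim.} For every $\gamma>0$ there is $\gamma'>0$ such that, if $\mu^\nu_p(D)<\gamma'$, then there is a round that every $q$ survives with $\mu^\nu_q$-probability at least $\mu^\nu_q(D)-\gamma$.

To prove the claim, put $\rho(h)=\sum_q q(h)/p(h)$, with $\rho(h)=\infty$ if $p(h)=0$. Under $\mu^\nu_p$ this is a nonnegative supermartingale starting at $n$. A valid step multiplies it by at most $\kappa$. Fix $K>\max(2n,\kappa/\gamma_0)$, and let $E_j$ be the event that $\rho\ge K^j$ at some time. These events decrease. Given $m$, we can therefore choose $1\le j\le m$ with
\[
\sum_q\mu^\nu_q(E_j\setminus E_{j+1})\le n/m.
\]
The restriction of $\mu^\nu_q$ to the complement of $E_j$ is at most $K^j\mu^\nu_p$, as one checks on cylinders. Hence $\mu^\nu_q(E_j)\ge\mu^\nu_q(D)-K^m\gamma'$.

Let $Z'$ consist of the minimal histories $g$ with $\rho(g)\ge K^j$, omitting those with $\nu(g)=0$. By the maximal inequality, $p$ reaches $Z'$ with probability at most $n/K<\frac12$. For valid $g\in Z'$ we have $\rho(g)\le\kappa K^j$. So the set $D_g=\{\omega:g\omega\in E_{j+1}\}$ has $\mu^{\nu\ev g}_{p\ev g}(D_g)\le\kappa/K<\gamma_0$, again by the maximal inequality. Put
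\[
J(g)=\{q':\mu^{\nu\ev g}_{q'}(D_g)>1-\gamma_0\}.
\]
Then $(p\ev g,J(g))$ is separable.

If $q$ reaches a valid $g\in Z'$ with $q\ev g\notin J(g)$, it goes on to miss $E_{j+1}$ with probability at least $\gamma_0$. So it reaches such a $g$ with probability at most $n/(m\gamma_0)$. Choose $m$ with $n/(m\gamma_0)\le\gamma/3$, and $\gamma'$ with $K^m\gamma'\le\gamma/3$. Finally choose a finite $Z\subseteq Z'$ that loses probability at most $\gamma/3$ for every $q$. This proves the claim.

Let $\eta'$ be the $\gamma'$ belonging to $\gamma=\eta/2$. The test begins with the round given by the claim, feeding sensor values according to $\nu$. If the play misses $Z$, which is known after boundedly many steps, the test pays. If the play reaches a $g\in Z$ that is invalid for $p$, the test never pays. If it reaches a valid $g\in Z$, a new round begins, with $p\ev g$ in place of $p$. Since $(p\ev g,J(g))$ is separable, the claim lets us choose the $i$-th round ($i\ge2$) and its sensor law so that each member of $J(g)$ survives it with probability at least $1-2^{-i}\eta$.

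This procedure is a schedule as in Lemma~\ref{lem.build}(i). It pays $p$ with probability at least $\frac12$ in each round, hence almost surely. It never pays a policy that survives all the rounds played, and $q$ does this with probability at least $\mu^\nu_q(D)-\eta$.
\end{proof}
\end{lemma}

The error $\eta$ could still break some of the weak inequalities in (d). We repair it with a smaller copy of the construction itself.

\begin{lemma}[From payoffs to schedules]\label{lem.position}
Assume (d). There are $w\in(0,1]$ and, for each position $\theta=(p,R)$, a schedule $r_\theta$ with budget $2$ such that $W^{r_\theta}(p)=w$ and
\[
W^{r_\theta}_h(q)\le W^{r_\theta}_h(p\ev h)\qquad\text{for every slip }(h,q),
\]
with strict inequality for false starts.
\begin{proof}
At each position, rescale $f$ so that $0\le f\le1$ and $\mu^\nu_p(f)=\frac12$. Choose $c\in(0,\frac12]$ such that every false start at every position has mean payoff at most $\frac12-c$. Put $\alpha=c/8$ and $\eta=\alpha c/4$, and take $\eta'$ from Lemma~\ref{lem.rare}.

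Fix $\theta=(p,R)$ with its $\nu$ and $f$. When $p(g)\nu(g)>0$, define
\[
v_g(q)=\int f(g\omega)\,d\mu^{\nu\ev g}_q(\omega),\qquad V_g=v_g(p\ev g),
\]
and $D_g=\{\omega:f(g\omega)<V_g-\eta\}$. Condition (d) gives $v_g(q)\le V_g$ for $q\in R_g$.

Let $Z$ be the set of minimal nonempty such $g$ with $\mu^{\nu\ev g}_{p\ev g}(D_g)<\eta'$. Along the play, $V_g$ is a martingale converging to $f$ in $L^1(\mu^\nu_p)$. So the conditional probability of $D_g$ tends to zero in mean, and $p$ reaches $Z$ almost surely. For $g\in Z$, let $u_g$ be the test for $p\ev g$ obtained from $D_g$ by Lemma~\ref{lem.rare}. Since $v_g(q)\ge(V_g-\eta)(1-\mu^{\nu\ev g}_q(D_g))$, we have
\begin{equation}\label{eq.error}
V_g\,W^{u_g}(q)\le v_g(q)+2\eta.
\end{equation}

Define the schedules for all positions simultaneously by
\[
r_\theta=\sum_{g\in Z}\nu(g)\;g\cdot\bigl(V_g\,u_g+\alpha\,r_{\theta\ev g}\bigr),
\]
iterating from zero. By Lemma~\ref{lem.build} the result is a series whose terms have budgets $1,\alpha,\alpha^2,\dots$, so it has budget $2$. By optional stopping, $\sum_{g\in Z}p(g)\nu(g)V_g=\frac12$. Hence $W^{r_\theta}(p)=w$ at every position, where $w=\frac12+\alpha w$.

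Write $U_g(q)=V_gW^{u_g}(q)+\alpha W^{r_{\theta\ev g}}(q)$, so that $U_g(p\ev g)=V_g+\alpha w$. Call $h$ \emph{early} if $p(h)\nu(h)>0$ and no proper prefix of $h$ lies in $Z$. For early $h$,
\begin{equation}\label{eq.early}
\begin{aligned}
W^{r_\theta}_h(q)&=\sum_{k:\,hk\in Z}q(k)\nu(hk)\,U_{hk}(q\ev k),\\
\nu(h)v_h(q)&\ge\sum_{k:\,hk\in Z}q(k)\nu(hk)\,v_{hk}(q\ev k).
\end{aligned}
\end{equation}
The inequality holds because $f\ge0$. The coefficients $q(k)\nu(hk)$ sum to at most $\nu(h)$. For $q=p\ev h$ they sum to exactly $\nu(h)$ and the inequality is an equality, so that $W^{r_\theta}_h(p\ev h)=\nu(h)(V_h+\alpha w)$.

We use \eqref{eq.early} twice. First, \eqref{eq.error} and the budget give the crude bound $U_g\le v_g+2\eta+2\alpha$. So every false start $q$, at every position, has
\begin{equation}\label{eq.gap}
W^{r_\theta}(q)\le\tfrac12-c+2\eta+2\alpha\le w-c/2.
\end{equation}
Second, apply \eqref{eq.gap} at $\theta\ev g$. As $2\eta=\alpha c/2$, we obtain the better bound $U_g(q)\le v_g(q)+\alpha w$ for all $q\in R_g$. If $q\in R_h$, then $q\ev k\in R_{hk}$. So for early $h$,
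\[
W^{r_\theta}_h(q)\le\nu(h)(v_h(q)+\alpha w)\le\nu(h)(V_h+\alpha w)=W^{r_\theta}_h(p\ev h).
\]

It remains to treat valid $h$ that are not early. If $h$ has no proper prefix in $Z$, then $\nu(h)=0$ and all values after $h$ vanish. Otherwise $h=gk$ with $g\in Z$, and
\[
W^{r_\theta}_h=\nu(g)\bigl(V_gW^{u_g}_k+\alpha W^{r_{\theta\ev g}}_k\bigr).
\]
The state $p\ev h$ maximises the first term by \eqref{eq.test}. It maximises the second over $R_h$ by induction on the length of the history, since $|k|<|h|$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of (d)$\Rightarrow$(b)]
For $h$ valid for $\pi$, put $\theta=(\pi\ev h,Q_h)$. Let $r^h$ be $h\cdot r_\theta$ together with a payment $w$ at every other history that has the same sequence of sensor values as $h$. The extra payments remove any incentive to seek or avoid $h$. By Lemma~\ref{lem.build}, $r^h$ has budget $2$.

Let $k$ be valid and $q\in Q_k$. If $k$ extends $h$, then $W^{r^h}_k(q)\le W^{r^h}_k(\pi\ev k)$ by Lemma~\ref{lem.position}, strictly when $k=h$ and $q\ne\pi\ev h$. If $h=kg$, then
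\[
W^{r^h}_k(q)=w-q(g)\bigl(w-W^{r_\theta}(q\ev g)\bigr)\le w,
\]
with equality for $q=\pi\ev k$. In all other cases $W^{r^h}_k$ is constant. A combination of all the $r^h$ with positive summable coefficients therefore satisfies \eqref{eq.persistent} for the class $Q$.
\end{proof}

\subsection{Own states are the only serious rivals}\label{sec.rivals}

We now have to defeat a continuum of other machines, some of them arbitrarily close to $\pi$. The first step is that their long-run statistics give them away.

\begin{lemma}[Typical plays]\label{lem.typical}
There is a Borel set $G\subseteq\Omega$ with $\mu_q(G)=1$ for all $q\in Q$, and $\mu_\sigma(G)=0$ for all $\sigma\in\UFS_n\setminus Q$.
\begin{proof}
Under uniform sensor values, the evolutions of any $\sigma\in\UFS_n$ form a finite Markov chain. Almost surely it enters a closed irreducible class $C$. The frequency of each word in the play then converges to its probability under $\mu_C=\sum_{x\in C}m_C(x)\mu_x$, where $m_C$ is the stationary distribution. Let $G$ be the set of plays whose word frequencies are those of $\mu_Q$. Then $\mu_q(G)=1$ for $q\in Q$.

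Suppose that $\mu_\sigma(G)>0$. Then $\mu_C=\mu_Q$ for some class $C$ of $\sigma$. So there are $x\in C$ and $q\in Q$ such that $\mu_x$ and $\mu_q$ are not mutually singular. With positive $\mu_x$-probability, the likelihood ratio $q(h)/x(h)$ converges along the play to a positive finite limit.

The pair $(x\ev h,q\ev h)$ is a finite Markov chain under $\mu_x$, killed if $q(h)=0$. Almost surely on the event just described, it enters a closed class and takes each transition of that class infinitely often. The one-step likelihood ratios tend to $1$, so on all these transitions they equal $1$. Thus the two members of each pair in the class have the same output distribution, and they evolve into another pair in the class. By coinduction they are equal.

So some evolution of $\sigma$ lies in $Q$. By recurrence, all $n$ members of $Q$ are evolutions of $\sigma$. As $\sigma$ has at most $n$ evolutions, counting itself, $\sigma\in Q$.
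\end{proof}
\end{lemma}

Let $\mathcal M$ be the space of machines on $\{1,\dots,n\}$. It is a finite disjoint union of products of simplices, one for each transition function, and so it is compact. A \emph{labelling} of $M$ is a bijection $\beta$ from its states to $Q$ such that $\beta(\delta(x,s,a))=\beta(x)\ev(s,a)$ whenever the right side is defined. Put
\[
d(M)=\min_\beta\max_{x,a}|\varphi_x(a)-\out_{\beta(x)}(a)|,
\]
with $d(M)=1$ if there is no labelling. The function $d$ is continuous. If $d(M)=0$, then $M_x=\beta(x)$ for a minimising $\beta$. Conversely, if some $M_x$ lies in $Q$, then $x\mapsto M_x$ is a labelling and $d(M)=0$.

\begin{lemma}[Sharp tests]\label{lem.sharp}
For each $m\ge1$ there is a schedule $u^{(m)}$ that is a test for every $q\in Q$ and satisfies
\[
W^{u^{(m)}}(M_x)\le e^{-m\,d(M)/4}\qquad\text{for all $M\in\mathcal M$ and all $x$.}
\]
\begin{proof}
For $i\ge1$, choose a compact $C_i\subseteq G$ with $\mu_q(C_i)>1-1/i$ for all $q\in Q$. Let $C_i^N$ be the union of the cylinders of length $N$ that meet $C_i$. These sets decrease to $C_i$ as $N$ grows.

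Fix $j\ge1$. On the compact set $\{d\ge2^{-j}\}$, the continuous functions $M\mapsto\max_x\mu_{M_x}(C^N_i)$ decrease to zero by Lemma~\ref{lem.typical}. By Dini's theorem they are at most $2^{-i-1}$ there for some $N=N(i,j)$. The open set $O_j=\bigcup_iC_i^{N(i,j)}$ then has probability $1$ for every $q\in Q$, and probability at most $\frac12$ for $M_x$ whenever $d(M)\ge2^{-j}$.

By Lemma~\ref{lem.build}(i), there is a schedule $u_j$ with budget $1$ and value $\mu_\sigma(O_j)$. Put $u^{(1)}=\sum_{j\ge1}2^{-j}u_j$. If $d(M)>0$, the least $j\ge1$ with $2^{-j}\le d(M)$ has $2^{-j}\ge d(M)/2$. So $W^{u^{(1)}}(M_x)\le1-d(M)/4$.

Finally put $u^{(m+1)}=\sum_gu^{(1)}(g)\,g\cdot u^{(m)}$. This is a test for every $q\in Q$, because $Q$ is closed under evolution. Each evolution of $M_x$ is some $M_y$, so the bounds multiply.
\end{proof}
\end{lemma}

The loss in these tests is of first order in the error of the probabilities. This is the kind of nonsmooth maximum that the tail condition of Theorem~\ref{thm.nogo} forbids. To finish, we make every payment conditional on passing such a test.

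\begin{proof}[Proof of (b)$\Rightarrow$(a)]
Let $r$ satisfy \eqref{eq.persistent} for the class $Q$. Add the schedule $h\mapsto(2|S|)^{-|h|}$, whose values do not depend on the policy, and then delete all payments at histories invalid for $\pi$. This preserves \eqref{eq.persistent} and ensures $W^r_h(\pi\ev h)>0$ for valid $h$. Choose $\gamma_h>0$ with
\[
W^r_h(q)+\gamma_h<W^r_h(\pi\ev h)\qquad\text{for }q\in Q_h\setminus\{\pi\ev h\}.
\]
Choose integers $m(k)\ge4(\kappa|k|+1)$, for $k\in H$, so large that
\begin{equation}\label{eq.m}
\sum_g\frac{4\,r(hg)}{m(hg)}\le\gamma_h\qquad\text{for every valid }h.
\end{equation}
This is possible because $H$ is countable and each history has finitely many prefixes. Define
\[
r'=\sum_k r(k)\;k\cdot u^{(m(k))}.
\]

Fix a valid $h$ and a rival $\sigma\in(\UFS_n)_h$ other than $\pi\ev h$. By \eqref{eq.test}, the tests begun at proper prefixes of $h$ contribute no more to $W^{r'}_h(\sigma)$ than to $W^{r'}_h(\pi\ev h)$. The remaining contribution is
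\[
\Phi(\sigma)=\sum_g\sigma(g)\,r(hg)\,W^{u^{(m(hg))}}(\sigma\ev g).
\]
On $Q$ we have $\Phi=W^r_h$. So it suffices to show that $\Phi(\sigma)<W^r_h(\pi\ev h)$.

Write $\sigma=M_x$. In the evolved reading, choose $M$ and $x$ so that $h$ leads to $x$ from some state $x_0$. Put $d=d(M)$. If $d<1$, let $q=\beta(x)$ for a minimising labelling $\beta$. If $d=1$, let $q=\pi\ev h$. In both cases $q\in Q_h$. The only case needing an argument is $d<1$ in the evolved reading, where full support gives $\beta(x)=\beta(x_0)\ev h$.

If $d=0$, then $\sigma=q$ and we are done. Suppose that $d>0$. Then
\[
\sigma(g)\le q(g)\,e^{\kappa d|g|}\quad\text{if }q(g)>0,\qquad\qquad\sigma(g)\le d\quad\text{if }q(g)=0.
\]
For $d<1$, the first bound holds because each factor of $\sigma(g)$ is at most $1+\kappa d$ times the corresponding factor of $q(g)$. The second comes from the first action that $q$ cannot take. For $d=1$, both follow from $\sigma(g)\le1$ and the fact that a positive $q(g)$ is at least $\kappa^{-|g|}$.

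Now use Lemma~\ref{lem.sharp}, the inequality $de^{-md/4}\le4/m$, and the lower bound on $m(hg)$. They give
\[
\Phi(\sigma)\le e^{-d}\,W^r_h(q)+\sum_{g:\,q(g)=0}\frac{4\,r(hg)}{m(hg)}.
\]
If $q=\pi\ev h$, the sum vanishes, and the first term is smaller than $W^r_h(\pi\ev h)$. Otherwise \eqref{eq.m} gives $\Phi(\sigma)\le W^r_h(q)+\gamma_h<W^r_h(\pi\ev h)$. This completes the proof of Theorem~\ref{thm.main}.
\end{proof}

\subsection{Agents and non-agents}

Condition (d) is often easy to verify. One observation will be used repeatedly.

\begin{remark}\label{rem.extreme}
Condition (d) holds at $(p,R)$ if $\out_p$ lies outside the convex hull of the $\out_q$ with $q\in Q\setminus\{p\}$. Let $f$ be a function of the first action that separates it from them. Later slips do not affect $f$.
\end{remark}

\begin{corollary}[Large classes of agents]\label{cor.agents}
A recurrent policy with $n$ states is persistently specifiable in $\UFS_n$, in both readings, in each of the following cases.
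\begin{enumerate}
\item[(i)] No state's output distribution is a convex combination of those of the other states. This includes all recurrent policies with $n\le2$.
\item[(ii)] Distinct states never merge: $p\ev g\ne q\ev g$ whenever $p\ne q$ and both evolutions are defined.
\end{enumerate}
\begin{proof}
It suffices to verify (d) in the fixed reading. Case (i) is Remark~\ref{rem.extreme}. When $n=2$ the two output distributions differ, as otherwise the two states would be the same policy. In case (ii), the likelihood ratio argument in Lemma~\ref{lem.typical} shows that the measures $\mu_q$ are mutually singular. Let $f$ be the indicator of a set that has full measure for $p$ and is null for the other states.
\end{proof}
\end{corollary}

To show that a policy is not persistently specifiable, we follow the losses of its rivals through time. Given a schedule and a policy $\pi$ of full support, put
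\[
L_h(q)=W_h(\pi\ev h)-W_h(q),\qquad Y_h(a)=\sum_sW_{h(s,a)}(\pi\ev h(s,a)).
\]
Writing $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^A$, equation \eqref{eq.recursion} gives
\begin{equation}\label{eq.loss}
L_h(q)=\langle\out_{\pi\ev h}-\out_q,\,Y_h\rangle+\sum_{s,a}\out_q(a)\,L_{h(s,a)}(q\ev(s,a)).
\end{equation}

\begin{example}[A threshold with three states]\label{ex.three}
Let $S=\{0,1\}$ and $A=\{\circ,\times\}$. Three states $x,z,y$ play $\circ$ with probabilities $0<p_x<p_z<p_y<1$. The action $\circ$ fixes $z$ and exchanges $x$ with $y$. The action $\times$ sends every state to $z$ if the sensor value is $0$, and to $x$ if it is $1$. The policy $\pi=z$ is recurrent and has full support. Put
\[
a=p_z-p_x,\qquad b=p_y-p_z,\qquad\varrho=\max(ap_y/b,\ bp_x/a).
\]
In both readings, \emph{$\pi$ is persistently specifiable in $\UFS_3$ if $\varrho>1$, and is not if $\varrho<1$.}

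Suppose that $\varrho<1$ and that \eqref{eq.persistent} holds. Consider histories whose actions are all $\circ$, and identify them with their sensor words. For these $Q\ev h=Q$, so $L_h(x)$ and $L_h(y)$ are positive. In the combination $bL_h(x)+aL_h(y)$ the first terms of \eqref{eq.loss} cancel, leaving
\[
bL_h(x)+aL_h(y)=\sum_s\bigl(bp_xL_{hs}(y)+ap_yL_{hs}(x)\bigr).
\]
So $\Lambda_t=\sum_{|h|=t}(bL_h(x)+aL_h(y))$ satisfies $0<\Lambda_t\le\varrho\Lambda_{t+1}$. But \eqref{eq.budget} gives $\Lambda_t\le(a+b)B(\emp)$, a contradiction.

Suppose that $\varrho>1$. Remark~\ref{rem.extreme} covers the states $x$ and $y$. At $z$, choose $\gamma<1$ with $\gamma\varrho>1$. Writing $a_0,a_1,\dots$ for the actions, put
\[
f=\sum_{t\ge0}\gamma^t\,\one[a_0=\dots=a_{t-1}=\circ]\,\bigl(\one[a_t=\circ]-p_z\bigr).
\]
Slips after the first $\times$ have no effect. Before it, the term at time $t$ has conditional mean $0$ in state $z$, mean $b\gamma^t$ in state $y$, and mean $-a\gamma^t$ in state $x$. If $\varrho=ap_y/b$, each gain in $y$ is followed by a larger expected loss $p_ya\gamma^{t+1}$ in $x$, so (d) holds. If $\varrho=bp_x/a$, the same argument applies to $-f$.

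For instance, $(p_x,p_z,p_y)=(\frac14,\frac12,\frac35)$ is persistently specifiable and $(\frac14,\frac12,\frac34)$ is not. In the second machine, $z$ is strictly the best of the three states at the task of playing $\circ$ twice. What fails is keeping $z$ ahead at every later time as well.
\end{example}

\section{Undecidability}

In Example~\ref{ex.three} the answer depends on the growth rate of a population of rivals. With more states we can make that population multiply matrices.

\subsection{Bounded matrix products}

We use a theorem of Claus \cite{Claus}, in the form given by Rote \cite[Theorem 5]{Rote}. Given five $9\times9$ stochastic matrices $P_1,\dots,P_5$ with positive rational entries, it is undecidable whether some product $P$ of them has $e_2^{\mathsf T}Pe_1>1/9$. Here $e_1,e_2$ are standard unit vectors.

\begin{lemma}[A gap for positive matrices]\label{lem.matrices}
Consider families $N_0,\dots,N_{30}$ of $9\times9$ matrices with positive rational entries, in which each column of $N_0$ has its unique maximum on the diagonal. No algorithm distinguishes the following two cases.
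\begin{description}
\item[Bounded.] Every product of the $N_k$ has entries at most $9$.
\item[Expanding.] Some product has a positive right eigenvector with eigenvalue greater than $1$.
\end{description}
\begin{proof}
Products of fewer than two $P_i$ can be checked directly, so assume that none of them exceeds the threshold. Take the five $P_i$ and the $25$ matrices $9P_ie_1e_2^{\mathsf T}P_j$. For $N_0$, take a positive rational multiple of $I+\one\one^{\mathsf T}$ that is entrywise at most $P_1$.

Suppose that $\lambda=9e_2^{\mathsf T}P_jPP_ie_1>1$ for some possibly empty product $P$. Then $P_ie_1$ is an eigenvector of $(9P_ie_1e_2^{\mathsf T}P_j)P$ with eigenvalue $\lambda$.

Suppose that there is no such product. To bound a product of the $N_k$ we may replace $N_0$ by $P_1$. The result is either stochastic, or of the form $9Pe_1e_2^{\mathsf T}P'$ with $P,P'$ stochastic, multiplied by scalars $9e_2^{\mathsf T}P''e_1\le1$.
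\end{proof}
\end{lemma}

\subsection{No test for persistent specifiability}

\begin{theorem}[Persistent specifiability is undecidable]\label{thm.undecidable}
There are sets $S$ and $A$ of sizes $31$ and $280$, and a strongly connected transition function on $289$ states with a fixed initial state, for which the following problem is undecidable in either reading. Given distinct positive rational output distributions for the states, is the resulting policy persistently specifiable in $\UFS_{289}$?
\begin{proof}
Take a family as in Lemma~\ref{lem.matrices}, with entries in $[1/C,C]$ for some integer $C\ge1$. Put $\beta=1/(4C^3)$. We build a policy that is persistently specifiable in the fixed reading if the family is expanding, and is not persistently specifiable in the evolved reading if it is bounded.

\emph{The machine.} Let $S=\{0,\dots,30\}$. The indices $k,l$ range over $S$, and $i,j$ over $\{1,\dots,9\}$. The actions are $\circ$ and the pairs $(k,j)$. The states are $z$, the $x_i$ and the $y_{kj}$, and the initial state is $z$.

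With sensor value $k$, the action $\circ$ exchanges $x_j$ with $y_{kj}$ for each $j$, and fixes all other states. The action $(k,j)$ sends every state to $z$ if the sensor value is $0$, and to $y_{kj}$ otherwise. This graph is strongly connected.

Let $\Delta_{kj}=e_{(k,j)}-e_\circ\in\mathbb R^A$. For a rational $\eta>0$, set
\begin{align*}
\varphi_z&=e_\circ+c\sum_{k,i,j}N_k(i,j)\,\Delta_{kj},\\
\varphi_{x_i}&=\varphi_z+\eta\sum_{k,j}N_k(i,j)\,\Delta_{kj},\\
\varphi_{y_{kj}}&=\varphi_z-\beta\eta\,\Delta_{kj},
\end{align*}
where $c>0$ is determined by $\varphi_z(\circ)=\beta(1-\eta)$. Then $\varphi_{y_{kj}}(\circ)=\beta$ and $\varphi_{x_i}(\circ)<\beta$. We can compute an $\eta$ so small that all these vectors are positive.

The state $x_i$ uniquely maximises the probability of the action $(0,i)$, and $y_{kj}$ uniquely minimises that of $(k,j)$. So the output distributions are distinct, and the policy is recurrent with $289$ states. By Remark~\ref{rem.extreme}, condition (d) holds at every state other than $z$.

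\emph{The expanding case.} We verify (d) at $(z,Q)$. Use a deterministic sensor sequence $k_0,k_1,\dots$ that first lists all of $S$, and then repeats the index word of the expanding product forever.

There are positive column vectors $b_t$, decaying exponentially, with $b_t=N_{k_{t+1}}b_{t+1}$. To obtain them, put the eigenvector at the time just before each repetition, dividing it by the eigenvalue each time, and fill in the other times backwards. The vectors $v_t=(1-2^{-t-1})b_t$ are summable and satisfy
\begin{equation}\label{eq.v}
0<v_t<N_{k_{t+1}}v_{t+1}\qquad\text{entrywise.}
\end{equation}
Let $\alpha_t\in\mathbb R^A$ equal $-v_t(j)$ at $(k_t,j)$, for each $j$, and zero elsewhere. Define the bounded payoff
\[
f=\sum_{t\ge0}\one[a_0=\dots=a_{t-1}=\circ]\,\bigl(\alpha_t(a_t)-\langle\varphi_z,\alpha_t\rangle\bigr).
\]

A slip has no effect if it comes after an action other than $\circ$, or off the chosen sensor sequence. While only $\circ$ has been played, the conditional mean of the term at time $t$ is
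\[
-\eta\,(N_{k_t}v_t)(j)\ \text{ in state }x_j,\qquad\beta\eta\,v_t(j)\ \text{ in state }y_{k_tj},
\]
and zero in all other states. From $y_{k_tj}$, the machine plays $\circ$ with probability $\beta$ and moves to $x_j$. The gain and the loss that follows it add up to $\beta\eta\,(v_t-N_{k_{t+1}}v_{t+1})(j)$, which is negative by \eqref{eq.v}. So no slip gains. Every false start loses: $x_j$ does so at once, and $y_{kj}$ when the sensor value $k$ first occurs. Theorem~\ref{thm.main} now applies in the fixed reading.

\emph{The bounded case.} Suppose that a schedule with budget $1$ satisfies \eqref{eq.persistent} in the evolved reading. From now on $h$ ranges over the histories whose actions are all $\circ$, identified with their sensor words. Such a history permutes the states and fixes $z$. So $Q\ev h=Q$, and $L_h(q)>0$ for every $q\ne z$. The other actions merge all states, so \eqref{eq.loss} becomes
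\begin{equation}\label{eq.loss2}
L_h(q)=\langle\varphi_z-\varphi_q,Y_h\rangle+\varphi_q(\circ)\sum_kL_{hk}(q\ev(k,\circ)).
\end{equation}

Write $|\cdot|$ for the $\ell^1$ norm of a vector. Define nonnegative row vectors by $\xi_\emp=e_1^{\mathsf T}$ and
\[
\xi_{hk}=\xi_hN_k/\min(1,|\xi_hN_k|).
\]
Then $\xi_{hk}\ge\xi_hN_k$ and $|\xi_h|\ge1$. Each $\xi_h$ is a vector of norm $1$ times a product of the $N_k$, so $|\xi_h|\le81$. Define two populations of rivals by
\[
m_h(x_i)=\xi_h(i),\qquad m^+_h(x_i)=\xi_h(i)+1,\qquad m_h(y_{kj})=m^+_h(y_{kj})=\frac{(\xi_hN_k)(j)}{\beta}.
\]
The choice of outputs gives
\begin{equation}\label{eq.balance}
\sum_qm_h(q)(\varphi_z-\varphi_q)=0,\qquad\sum_qm^+_h(q)(\varphi_z-\varphi_q)=\frac\eta c\,(e_\circ-\varphi_z).
\end{equation}

Move $m^+_h$ forward to $hk$, by sending mass $m^+_h(q)\varphi_q(\circ)$ to $q\ev(k,\circ)$. The state $x_j$ receives
\[
(\xi_hN_k)(j)\le m_{hk}(x_j)\le\tfrac{81}{82}\,m^+_{hk}(x_j).
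\]
The state $y_{kj}$ receives at most $2|\xi_h|$, and $y_{lj}$ with $l\ne k$ receives at most $C|\xi_h|$. On the other hand, for all $l$ and $j$,
\[
m_{hk}(y_{lj})\ge\frac{|\xi_{hk}|}{C\beta}\ge\frac{|\xi_h|}{C^2\beta}=4C|\xi_h|.
\]
So the moved population is bounded both by $m_{hk}$ and by $\frac{81}{82}m^+_{hk}$. The same bounds hold if we move the smaller population $m_h$.

Put $\Lambda_t=\sum_{|h|=t}\sum_qm_h(q)L_h(q)$, and define $\Lambda_t^+$ in the same way from $m^+$. Equations \eqref{eq.loss2} and \eqref{eq.balance} give
\begin{equation}\label{eq.lambda}
0<\Lambda_0\le\Lambda_t\le\Lambda^+_t,\qquad\Lambda^+_t\le\frac\eta c\,\Gamma_t+\frac{81}{82}\,\Lambda^+_{t+1},
\end{equation}
where $\Gamma_t=\sum_{|h|=t}\langle e_\circ-\varphi_z,Y_h\rangle$.

Let $V_t=\sum_{|h|=t}W_h(z)$. By \eqref{eq.budget}, $V_t+\sum_{|h|<t}r(h)\le1$. Since $L_h(q)\le W_h(z)$ and the populations are uniformly bounded, the sequence $\Lambda^+_t$ is bounded. By \eqref{eq.recursion},
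\[
\Gamma_t=V_{t+1}-V_t+\sum_{|h|=t}r(h),
\]
so the partial sums of the $\Gamma_t$ are at most $1$. Summing the last inequality of \eqref{eq.lambda} over $t<N$ gives
\[
\frac1{82}\sum_{t<N}\Lambda^+_t\le\frac\eta c+\Lambda^+_N.
\]
The right side is bounded, while the left side is at least $N\Lambda_0/82$. This is a contradiction.
\end{proof}
\end{theorem}

Thus a theorist who knows the complete mechanism of a finite random system has no general procedure for deciding whether some goal and some Bayesian beliefs single out its behaviour, among machines of its size, at all times.

\end{document}
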